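# Unbalanced Weak Total Variation Transport: A Least-Squares Approach to Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the duality theorem of Chung, Han, Li and Li for unbalanced weak optimal transport with asymmetric total variation penalties on Polish spaces. The assertion that some plan costs no more than the dual value is written as a countable system of affine inequalities, and we minimize a weighted sum of their squared violations. Adding an atom to the minimizer and rescaling it show that all violations vanish. This yields duality and an optimal plan together. The proof uses no separation, minimax or biconjugation theorem, and it does not need lower semicontinuity of the weak cost as a function of the plan. It also works under weaker hypotheses than the original.

## 1 Introduction

Kantorovich duality expresses the cheapest way of moving one measure to another as a maximization over potentials. Weak optimal transport (OT) extends the theory to costs that depend nonlinearly on the distribution of destinations of each source point [1, 7]. Unbalanced OT replaces the marginal constraints by penalties [10].

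Chung, Han, Li and Li [4] combine the two extensions, charging missing and surplus mass at different linear rates. Their main theorem [4, Theorem 3.2] is a dual formula on arbitrary Polish spaces, on which they base their study of resource allocation. The difficulty is that the cost involves the disintegration of the plan, which depends on the plan neither linearly nor continuously.

In this paper we take limits and variations only in a space where the cost is linear. A transport plan is constructed once, in the last step.

**Our Contributions.**

- **A direct proof.** Duality and existence follow from one compactness argument and the expansion of a square (Appendix A.2). Three short lemmas are proved in full, and only textbook measure theory is quoted.
- **Weaker hypotheses.** The condition $(b_1+b_2)/2+\inf C>0$ of [4] becomes $b_1+b_2+\inf C>0$. Their tightness property (T) is replaced by compactness of the sublevel sets of $C$, which it implies.
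- **Role of the assumptions.** Examples show that positivity, compactness and convexity cannot be dropped.

**Related Work.**

The proof in [4] first establishes existence. It then shows that the optimal value is convex, homogeneous and lower semicontinuous in the marginals, computes its conjugate, and applies the Fenchel–Moreau theorem. This scheme appears for equal penalty rates in Chung and Trinh [6].

The shortest earlier route known to us is the minimax proof of Chung and Trinh [5, Theorem 1.2], modeled on Liero, Mielke and Savaré [10, Theorem 4.11]. It is written for compact spaces, but property (T) supplies the compactness it needs. Both routes rely on lower semicontinuity of the integrated weak cost, a result of Backhoff-Veraguas, Beiglböck and Pammer [1, Proposition 2.8].

Our ingredients have the following origins. Working with measures on $X_1\times\mathcal P(X_2)$, and returning to plans by Jensen's inequality, comes from [1, Lemma 2.1]. The Lagrangian and the use of constant potentials for coercivity follow [5, 10]. Sums of squared positive parts were used to prove the minimax theorem by Brown and von Neumann [3]; see also Nikaidô [11]. Korman, McCann and Seis [9] derive duality for capacity-constrained transport from the first variation of a quadratic penalty. They penalize marginal densities in $L^2$ and send a parameter to zero. Our contribution is a combination of these ideas that needs neither such a limit nor the semicontinuity theorem.

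## 2 The unbalanced weak transport problem

### 2.1 Background and notation

For a Polish space $X$, let $\mathcal M(X)$ and $\mathcal P(X)$ be the finite nonnegative Borel measures and the Borel probability measures. Both carry the topology of weak convergence, tested against the bounded continuous functions $C_b(X)$. We write $\nu(f)=\int f\,d\nu$ and $s^+=\max\{s,0\}$. The Jordan decomposition of a signed measure is $\sigma=\sigma^+-\sigma^-$.

Besides the strong law of large numbers for integrable real random variables, we use these standard facts [2, 8].

**Regularity.** Finite Borel measures on $X$ are outer regular. The space $\mathcal P(X)$ is Polish, and $p\mapsto p(A)$ is Borel for each Borel set $A$.

**Prokhorov's theorem.** A sequence $(\nu_n)$ in $\mathcal M(X)$ is *tight* if for each $\varepsilon>0$ some compact $K$ satisfies $\sup_n\nu_n(X\setminus K)<\varepsilon$. A tight sequence with bounded masses has a weakly convergent subsequence.

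**Portmanteau theorem.** If $\nu_n\to\nu$ weakly and $f:X\to(-\infty,+\infty]$ is lower semicontinuous and bounded below, then $\nu(f)\le\liminf_n\nu_n(f)$. If $p_n,p\in\mathcal P(X)$ and $p(O)\le\liminf_n p_n(O)$ for all open $O$, then $p_n\to p$ weakly.

**Disintegration.** A finite measure $\gamma$ on a product of two Polish spaces can be written as $\gamma_1(dx)\gamma_x(dy)$. Here $\gamma_1$ is its first marginal and $(\gamma_x)$ is a probability kernel, unique $\gamma_1$-almost everywhere.

### 2.2 The problem under study

Fix Polish spaces $X_1,X_2$, measures $\mu_i\in\mathcal M(X_i)$ and rates $a_i,b_i\in[0,\infty)$. Put $Z:=X_1\times\mathcal P(X_2)$. Throughout, $C:Z\to(-\infty,+\infty]$ is lower semicontinuous and bounded below. For a finite signed measure $\sigma$ on $X_i$, set

$$N_i(\sigma):=a_i\,\sigma^+(X_i)+b_i\,\sigma^-(X_i).$$

A plan $\gamma\in\mathcal M(X_1\times X_2)$ with marginals $\gamma_1,\gamma_2$ has total cost

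$$\mathrm{ET}(\gamma):=\sum_{i=1}^2N_i(\mu_i-\gamma_i)+\int_{X_1}C(x,\gamma_x)\,\gamma_1(dx).$$

The problem of [4] is

$$\mathcal E:=\inf_{\gamma\in\mathcal M(X_1\times X_2)}\mathrm{ET}(\gamma).\tag{1}$$

**Definition 2.1.** The cost $C$ has *compact sublevels* if $\{C\le M\}$ is compact in $Z$ for every $M\in\mathbb R$. It has *property (T)* [4, Definition 3.1] if every sequence of plans $(\gamma^n)$ with $\sup_n\int C(x,\gamma^n_x)\,\gamma^n_1(dx)<\infty$ is tight.

## 3 Main theoretical results

Section 3.1 states the dual formula and explains the method. Section 3.2 specializes it to point-to-point costs. The proofs are in Appendix A.

### 3.1 The dual formula

The formula in [4] involves the functions

$$I_i(s):=\begin{cases}\min\{s,a_i\},&s\ge-b_i,\\-\infty,&s<-b_i,\end{cases}\qquad J_i(s):=\begin{cases}\max\{s,-b_i\},&s\le a_i,\\+\infty,&s>a_i,\end{cases}$$

and two classes of pairs $\varphi=(\varphi_1,\varphi_2)\in C_b(X_1)\times C_b(X_2)$:

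$$\begin{aligned}\Phi_I&:=\{\varphi:\ \varphi_i\ge-b_i\ (i=1,2),\ \ \varphi_1(x)+p(\varphi_2)\le C(x,p)\text{ on }Z\},\\ \Phi_J&:=\{\varphi:\ \varphi_i\le a_i\ (i=1,2),\ \ J_1(\varphi_1(x))+p(J_2\circ\varphi_2)\le C(x,p)\text{ on }Z\}.\end{aligned}$$

**Theorem 3.1 (Existence and dual representation).** *Assume that*

1. *$b_1+b_2+\inf C>0$;*
2. *$C$ has property (T) or, more generally, compact sublevels;*
3. *$C(x,\cdot)$ is convex for every $x\in X_1$.*

*Then the infimum in (1) is attained, and*

$$\mathcal E=\sup_{\varphi\in\Phi_J}\sum_{i=1}^2\int_{X_i}\varphi_i\,d\mu_i=\sup_{\varphi\in\Phi_I}\sum_{i=1}^2\int_{X_i}I_i(\varphi_i)\,d\mu_i.\tag{2}$$

Since $b_1+b_2\ge0$, the condition $(b_1+b_2)/2+\inf C>0$ implies assumption 1. Theorem 3.1 therefore contains [4, Theorem 3.2] in full, including vanishing rates and costs with negative or infinite values.

To describe the proof, let $D$ be the dual value. We seek $\pi\in\mathcal M(Z)$ with $L(\pi,\varphi^j)\le D$ for all $j$, where $L$ is the Lagrangian and the test pairs $\varphi^0,\varphi^1,\dots$ determine the penalties. We choose $\pi$ to minimize

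$$\sum_{j\ge0}2^{-j}\big[(L(\pi,\varphi^j)-D)^+\big]^2.$$

If some inequality fails, we average the test pairs with weights given by the violations. Minimality makes this average a feasible dual pair of value greater than $D$, which is impossible.

**Remark 3.1 (Comparison of proofs).** The table lists the steps that are no longer needed.

| Step | Proof in [4] | Minimax proof [5] | This proof |
|---|---|---|---|
| Lower semicontinuity of $\gamma\mapsto\int C(x,\gamma_x)\,d\gamma_1$ | needed | needed | no |
| Convexity of that functional | needed | needed | no |
| Lower semicontinuity of $\mathcal E$ in $(\mu_1,\mu_2)$ | needed | no | no |
| Abstract duality theorem | Fenchel–Moreau | minimax | none |

Passing to $\mathcal M(Z)$ and using Jensen's inequality are not extra steps. Both already occur inside the proof of the first row in [1, 5], along with a tightness theorem for lifted plans and an identification of the limiting disintegration. We need neither of the latter two.

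### 3.2 Point-to-point costs

**Corollary 3.1.** *Let $c:X_1\times X_2\to(-\infty,+\infty]$ be bounded below with compact sublevels. Let $k>0$ and $b_1+b_2+k\inf c>0$. Then the conclusions of Theorem 3.1 hold for $C(x,p)=k\int c(x,y)\,p(dy)$, whose transport term is $k\int c\,d\gamma$. In $\Phi_I$ and $\Phi_J$ it suffices to impose the constraint for Dirac measures $p$.*

This is the setting of [4, Corollary 3.1]. Such a cost need not have property (T). For $k=1$ and $c(x,y)=x^2+y^2-1$ on $\mathbb R^2$, the plans $\delta_{(n,0)}+n^2\delta_{(0,0)}$ all have transport cost $-1$, but they are not tight.

## 4 Illustrative examples

Each example satisfies two of the three assumptions of Theorem 3.1 and violates its conclusion. Step 1 of Appendix A.2, which uses none of the three, shows that both suprema in (2) equal the supremum $D$ of $\mu_1(\varphi_1)+\mu_2(\varphi_2)$ over feasible pairs with $-b_i\le\varphi_i\le a_i$.

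### 4.1 Strict positivity

Let $X_1=\{0\}$ and $X_2=[0,1]$. Let $C(0,p)=0$ if $p$ is Lebesgue measure, and $+\infty$ otherwise. Take $a_2=1$, $a_1=b_1=b_2=0$, $\mu_1=0$ and $\mu_2=\delta_0$. Then $b_1+b_2+\inf C=0$.

A plan of finite cost has $\gamma_2(\{0\})=0$, so $\mathcal E=1$. A feasible $\varphi_2$ is continuous and nonnegative with integral at most zero, so $D=0$.

### 4.2 Compactness

Let $X_1=[0,1]$ and $X_2=\{0,1,2,\dots\}$. Let $C=0$ on the closed set $\{(1/n,(\delta_0+\delta_n)/2):n\ge1\}$, and $+\infty$ elsewhere. Take all rates equal to $1$, $\mu_1=\delta_0$ and $\mu_2=\delta_0/2$.

A plan of finite cost and mass $t$ pays at least $(1+t)+|1/2-t|\ge3/2$. Feasible pairs satisfy $\varphi_1(1/n)+\varphi_2(0)/2\le1/2$, so continuity gives $D\le1/2$. In particular, local compactness of the spaces, as assumed in the January 2021 version of [6, Theorem 1.1], is not enough.

### 4.3 Convexity

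Let $X_2=\{0,1\}$. Let $C(x,p)=x$ if $p$ is a Dirac measure, and $+\infty$ otherwise. Take $a_1=b_1=0$, $a_2=b_2=1$, $\mu_1=0$ and $\mu_2=\delta_0+\delta_1$.

If $X_1=\{0\}$, a plan of finite cost serves at most one destination, so $\mathcal E=1$. Feasible pairs have $\varphi_2\le0$, so $D=0$.

If $X_1=[0,1]$, the plans $\delta_{(0,0)}+\delta_{(\varepsilon,1)}$ show that $\mathcal E=0$. A plan of cost zero would have to serve both destinations from $x=0$, which $C$ forbids. Thus the existence statement [4, Theorem 3.1] must also be read with the convexity assumption.

## 5 Conclusion and future work

Duality and existence for problem (1) follow from a single least-squares minimization. We have not treated the semi-discrete and quantization results of [4]. The proof uses the uniform bound on the test pairs, which is special to penalties with bounded slopes. It would be interesting to find an equally direct argument for superlinear penalties such as relative entropy.

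## A Proofs of the results in Section 3

### A.1 Auxiliary lemmas

**Lemma A.1.** *If $C$ has property (T), it has compact sublevels.*

*Proof.* Suppose $C(x_n,p_n)\le M$ for all $n$. By (T), the plans $\delta_{x_n}\otimes p_n$ are tight, and so are their marginals. Hence the $x_n$ lie in a compact set, and Prokhorov's theorem applies to $(p_n)$. A subsequence of $(x_n,p_n)$ therefore converges, and its limit lies in the closed set $\{C\le M\}$. □

The other two lemmas are classical. For a Polish space $X$, let $\mathcal U(X)$ consist of the finite unions of members of a fixed countable base. This family is countable, and every open set is the union of an increasing sequence from it. Put

$$B_i:=\{f\in C_b(X_i):-b_i\le f\le a_i\}.$$

**Lemma A.2.** *There is a countable set $B_i'\subset B_i$ such that every finite signed measure $\sigma$ on $X_i$ satisfies*

$$N_i(\sigma)=\sup_{f\in B_i}\sigma(f)=\sup_{f\in B_i'}\sigma(f).$$

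*Proof.* For $f\in B_i$ we have $\sigma(f)=\sigma^+(f)-\sigma^-(f)\le N_i(\sigma)$. Let $B_i'$ consist of the functions

$$f_{U,n}:=-b_i+(a_i+b_i)\min\{1,\,n\operatorname{dist}(\cdot,X_i\setminus U)\},\qquad U\in\mathcal U(X_i),\ n\ge1,$$

where $\operatorname{dist}(\cdot,\emptyset)=+\infty$. Letting $n\to\infty$ gives, by dominated convergence,

$$\sup_{f\in B_i'}\sigma(f)\ge a_i\,\sigma(U)-b_i\,\sigma(X_i\setminus U).$$

This inequality extends to all open $U$ by increasing unions, and then to all Borel $U$ by outer regularity of $|\sigma|$. For the positive set of a Hahn decomposition, its right side is $N_i(\sigma)$. □

**Lemma A.3 (Jensen's inequality).** *Let $G:\mathcal P(X_2)\to(-\infty,+\infty]$ be convex, lower semicontinuous and bounded below. Let $\rho\in\mathcal P(\mathcal P(X_2))$, and define $q\in\mathcal P(X_2)$ by $q(A):=\int p(A)\,\rho(dp)$. Then $G(q)\le\rho(G)$.*

*Proof.* We use the familiar sampling argument. We may assume $\rho(G)<\infty$. Draw $p_1,p_2,\dots$ independently from $\rho$, and put $q_n:=\frac1n\sum_{m\le n}p_m$. By the strong law, almost surely

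$$\frac1n\sum_{m\le n}G(p_m)\to\rho(G)\quad\text{and}\quad q_n(U)\to q(U)\ \text{ for all }U\in\mathcal U(X_2).$$

Fix such an outcome. Exhausting an open set $O$ by members of $\mathcal U(X_2)$ gives $\liminf_nq_n(O)\ge q(O)$, so $q_n\to q$ weakly. Therefore

$$G(q)\le\liminf_nG(q_n)\le\lim_n\frac1n\sum_{m\le n}G(p_m)=\rho(G).\qquad\square$$

### A.2 Proof of Theorem 3.1

For $\varphi\in B:=B_1\times B_2$, write

$$\mu(\varphi):=\mu_1(\varphi_1)+\mu_2(\varphi_2),\qquad\hat\varphi(x,p):=\varphi_1(x)+p(\varphi_2).$$

The function $\hat\varphi$ is continuous on $Z$. Both $\mu(\varphi)$ and $\hat\varphi$ are bounded uniformly in $\varphi\in B$. Define

$$\Phi:=\{\varphi\in B:\hat\varphi\le C\},\qquad D:=\sup_{\varphi\in\Phi}\mu(\varphi).$$

By assumption 1, the constant pair $\varphi^0:=(-b_1,-b_2)$ belongs to $\Phi$, so $D$ is finite.

**Step 1: Both suprema in (2) equal $D$, and $D\le\mathcal E$.** We have $\Phi\subset\Phi_I\cap\Phi_J$, and on $\Phi$ both objectives equal $\mu(\varphi)$. Conversely, we truncate as in [4]. Replacing $\varphi_i$ by $\min\{\varphi_i,a_i\}$ maps $\Phi_I$ into $\Phi$, and replacing it by $\max\{\varphi_i,-b_i\}$ maps $\Phi_J$ into $\Phi$. Neither replacement lowers the corresponding objective.

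For any plan $\gamma$ and any $\varphi\in\Phi$, Lemma A.2 gives

$$\mathrm{ET}(\gamma)\ge\sum_{i=1}^2(\mu_i-\gamma_i)(\varphi_i)+\int\hat\varphi(x,\gamma_x)\,\gamma_1(dx)=\mu(\varphi).$$

It remains to find a plan with $\mathrm{ET}(\gamma)\le D$.

**Step 2: A least-squares problem.** List the members of $B_1'\times B_2'$ as $\varphi^1,\varphi^2,\dots$, allowing repetitions. For $\pi\in\mathcal M(Z)$ and $\varphi\in B$, set

$$L(\pi,\varphi):=\mu(\varphi)+\pi(C-\hat\varphi),\qquad F(\pi):=\sum_{j\ge0}2^{-j}\big[(L(\pi,\varphi^j)-D)^+\big]^2.$$

Each $C-\hat\varphi^j$ is lower semicontinuous and bounded below. By the portmanteau theorem and Fatou's lemma, $F$ is lower semicontinuous along weakly convergent sequences. Also $F(0)<\infty$.

Take a minimizing sequence $(\pi_n)$ with $F(\pi_n)\le F(0)$, and put $W:=C+b_1+b_2$. The term $j=0$ gives

$$\pi_n(W)\le K:=D-\mu(\varphi^0)+\sqrt{F(0)}.$$

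By assumption 1, $W\ge\delta$ for some $\delta>0$, so $\pi_n(Z)\le K/\delta$. By assumption 2 and Lemma A.1, the sets $\{W\le R\}$ are compact, and $\pi_n(\{W>R\})\le K/R$ for $R>0$. Prokhorov's theorem gives a convergent subsequence. Its limit $\pi$ minimizes $F$. Since $\pi(W)\le K$, the cost $C$ is $\pi$-integrable.

**Step 3: The minimum is zero.** The numbers $r_j:=(L(\pi,\varphi^j)-D)^+$ form a bounded sequence. Suppose that $S:=\sum_j2^{-j}r_j>0$, and put

$$\lambda_j:=\frac{2^{-j}r_j}{S},\qquad\psi:=\sum_{j\ge0}\lambda_j\varphi^j.$$

The weights sum to one and the series converges uniformly. Hence $\psi\in B$, and we may integrate term by term. Since $L(\pi,\varphi^j)=D+r_j$ whenever $\lambda_j>0$,

$$L(\pi,\psi)=D+\sum_j\lambda_jr_j>D.\tag{3}$$

Let $\eta$ be either $-\pi$, or $\delta_z$ for a point $z\in Z$ with $C(z)<\infty$. Then $\pi+t\eta\in\mathcal M(Z)$ for $0<t\le1$, and the numbers $h_j:=\eta(C-\hat\varphi^j)$ form a bounded sequence. Minimality and the inequality $(s+h)^+\le|s^++h|$ give

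$$F(\pi)\le F(\pi+t\eta)\le\sum_j2^{-j}(r_j+th_j)^2=F(\pi)+2tS\,\eta(C-\hat\psi)+t^2\sum_j2^{-j}h_j^2.$$

Subtracting $F(\pi)$, dividing by $t$ and letting $t\downarrow0$, we obtain $\eta(C-\hat\psi)\ge0$.

The choices $\eta=\delta_z$ show that $\hat\psi\le C$ wherever $C$ is finite, so $\psi\in\Phi$. The choice $\eta=-\pi$ shows that $\pi(C-\hat\psi)\le0$. Thus $L(\pi,\psi)\le\mu(\psi)\le D$, contradicting (3). Hence $S=0$, that is,

$$L(\pi,\varphi^j)\le D\quad\text{for all }j.\tag{4}$$

**Step 4: Construction of the plan.** Disintegrate $\pi(dx,dp)=\nu(dx)\,\pi_x(dp)$, and define

$$\gamma_x(A):=\int p(A)\,\pi_x(dp),\qquad\gamma(dx,dy):=\nu(dx)\,\gamma_x(dy).$$

Then $\gamma_1=\nu$, and $\pi(\hat\varphi)=\gamma_1(\varphi_1)+\gamma_2(\varphi_2)$ for all $\varphi\in B$. By assumption 3, Lemma A.3 applies to $C(x,\cdot)$ and $\pi_x$. Integrating the resulting inequality in $x$ gives $\int C(x,\gamma_x)\,\gamma_1(dx)\le\pi(C)$. With (4), this yields

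$$\sum_{i=1}^2(\mu_i-\gamma_i)(\varphi_i^j)+\int C(x,\gamma_x)\,\gamma_1(dx)\le L(\pi,\varphi^j)\le D\quad\text{for all }j.$$

By Lemma A.2, the supremum of the left side over $j$ is $\mathrm{ET}(\gamma)$. Together with Step 1, we get $\mathcal E\le\mathrm{ET}(\gamma)\le D\le\mathcal E$. This proves (2) and shows that $\gamma$ is optimal. □

### A.3 Proof of Corollary 3.1

The cost $C(x,p)=k\,(\delta_x\otimes p)(c)$ is affine in $p$, and $\inf C=k\inf c$. It is lower semicontinuous by the portmanteau theorem, because $c$ is lower semicontinuous and $(x,p)\mapsto\delta_x\otimes p$ is weakly continuous.

Suppose $C(x_n,p_n)\le M$ for all $n$. Markov's inequality, applied to $c-\inf c$, shows that the probability measures $\delta_{x_n}\otimes p_n$ are tight. As in Lemma A.1, it follows that $C$ has compact sublevels, so Theorem 3.1 applies. Finally, integrating the dual constraint for $\delta_y$ against $p(dy)$ gives the constraint for $p$. □
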